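\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dbV}{\mathbb{V}}
\newcommand{\dbU}{\mathbb{U}}
\newcommand{\dbB}{\mathbb{B}}
\newcommand{\dbK}{\mathbb{K}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Wl}{W^{1,2,\infty}_{\rm loc}}
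\newcommand{\td}{\nabla}
\newcommand{\e}{\varepsilon}
\newcommand{\si}{\sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\bf Optimal Regularity for Set-valued HJB Equations\\ with $C^{1,1}$ Data and Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\.{I}\c{s}eri and Zhang showed that the set value of a controlled multidimensional BSDE is the unique classical solution of a set-valued HJB equation, on the hypothesis that its boundary is smooth and positively curved. We replace this hypothesis by conditions on the data. Suppose the coefficients are uniformly Lipschitz in time and uniformly $C^{1,1}$ in the state variables, and the controlled volatility is weakly nondegenerate. Then, on any horizon, the squared distance to the set value is in $\Wl$, and the set value is the unique bounded convex-valued strong solution of the equation, written as a variational inequality with a curvature constraint. Under an additional rank condition on the control, the boundary itself is $C^{1,1}$ before the terminal time. If the data are $C^\infty$ and the terminal Hamiltonian is nondegenerate, a classical solution exists near the terminal time. An explicit example satisfying all these conditions develops a flat face in finite time. It shows that $C^{1,1}$ is optimal, and that neither the short horizon in the classical result nor the curvature constraint can be removed.
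\end{abstract}

\noindent{\bf MSC2020.} 49L12, 49J53, 49N60, 60H30, 35K65

\medskip
\noindent{\bf Keywords.} Set-valued HJB equation, multivariate control, strong solution, optimal regularity, interior ball property, variational inequality

\section{Introduction}

The object of this paper is the set value function
\[
\dbV(t,x):={\rm cl}\{Y^{t,x,\alpha}_t:\alpha\in\cA_t\}\subset\R^m,\qquad (t,x)\in[0,T]\times\R^d,
\]
where $Y^{t,x,\alpha}$ solves an $m$-dimensional BSDE driven by a controlled diffusion, see \eqref{FBSDE}. Such functions restore dynamic programming in time inconsistent problems (Karnam-Ma-Zhang \cite{KMZ}), and they are reachable sets of stochastic target problems (Soner-Touzi \cite{ST02,ST03}).

\.{I}\c{s}eri-Zhang \cite{IZ} introduced a set-valued HJB equation $\cL\dbV=0$, posed on the boundary of $\dbV$. Their main result \cite[Theorems 5.6 and 6.1]{IZ} states that $\dbV$ is its unique classical solution, {\it if} the signed distance $\br_\dbV$ is $C^{1,2}$ near the boundary and the principal curvatures are bounded away from zero. This is a hypothesis on the unknown, and it is verified there only in explicit examples. We are thus led to ask:
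\begin{equation}
\mbox{\it How regular is $\dbV$, and does it solve the equation with the regularity it has?}
\end{equation}
We work with $C^{1,1}$ data and weakly nondegenerate noise (Assumption \ref{assum-data}). The control may enter both the drift and the volatility, and the driver may couple all components of $(Y,Z)$ nonlinearly. Our contributions are the following.

\begin{itemize}
\item {\it Regularity and wellposedness on every horizon.} For bounded $y$, the function $\dist^2(y,\dbV(t,x))$ is Lipschitz in $t$ and $C^{1,1}$ in $(x,y)$ (Theorem \ref{thm-reg}). Among bounded continuous convex-valued functions with this regularity and the given terminal value, $\dbV$ is the only one that satisfies, almost everywhere,
\begin{equation}\label{HJB0}
\max\{\cL\dbV,\,-\lambda_\dbV\}=0,
\end{equation}
where $\lambda_\dbV$ is the least principal curvature (Theorems \ref{thm-exist} and \ref{thm-unique}). Corners and empty interior are allowed.

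\item {\it Regularity of the boundary.} If $m\ge2$ and a rank condition holds, $\dbV(t,x)$ is a union of balls of radius $c(T-t)$. The second derivatives of $\br_\dbV$ in $(x,y)$ are bounded by $C/(T-t)$ on both sides of the boundary, and \eqref{HJB0} holds almost everywhere on the boundary itself (Theorem \ref{thm-boundary}).

\item {\it Existence of classical solutions.} For $C^\infty$ data with a nondegenerate terminal Hamiltonian, the hypothesis of \cite{IZ} is true on some interval $[T-\delta,T)$ (Theorem \ref{thm-classical}).

\item {\it Sharpness.} In Example \ref{eg-flat}, which meets all our assumptions, $\dbV$ is a classical solution for $T-t<1$. For $T-t>1$ its boundary is not $C^2$, and it has a flat face on which $\cL\dbV<0$.
\end{itemize}

When the boundary is singular, \eqref{HJB0} is read on the parallel surfaces $\{\br_\dbV=s\}$, $s>0$. For this purpose we extend the operator $\cL$ so that it is constant along normal lines. Where the curvature is positive, \eqref{HJB0} is exactly the equation of \cite{IZ}.

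Our conditions on the data are stronger than those of \cite{IZ}, where $\dbV$ is instead assumed to be smooth. Some strengthening is unavoidable: Remark \ref{rem-sharp} shows that the regularity fails without the nondegeneracy or the rank condition. We do not treat drivers of quadratic growth.

\medskip
{\bf Some related literature.}
For $m=1$ the endpoints of $\dbV$ are ordinary value functions. Their $W^{1,2,\infty}$ theory goes back to Krylov \cite[Chapter 4]{Krylov}. We follow his scheme, in which one bound on second derivatives comes from differentiating the dynamics and the opposite bound from dynamic programming. For $m\ge2$ the convexity of $\dbV(t,x)$, proved in \cite{IZ}, supplies the missing bound in the $y$ directions.

The squared distance was used to characterize viability for BSDEs by Buckdahn-Quincampoix-R\u{a}\c{s}canu \cite{BQR}, for moving sets in \cite{BQRR}, and to describe smooth reachable sets in \cite{ST03}. Viscosity properties of reachable sets were obtained in \cite{ST02}. These works characterize the sets by differential conditions, whereas our main concern is to prove regularity. The constraint in \eqref{HJB0} is of the same kind as in Oberman's equation \cite{Oberman} for the convex envelope. Our uniqueness proof rests on a parabolic form of Bony's maximum principle \cite{Bony}, cf.\ Tso \cite{Tso}.

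For deterministic systems whose velocity sets have an interior ball property, Cannarsa-Frankowska \cite{CF} and Lorenz \cite{Lorenz} showed that attainable sets inherit that property, and \cite{CF} deduced $C^{1,1}$ regularity of their boundaries under further conditions. Theorem \ref{thm-boundary} (i) is a counterpart for BSDEs. It is proved by a Gramian estimate, which allows the forward dynamics to be controlled too. Finally, the estimates behind Theorem \ref{thm-classical} adapt the Bernstein method for degenerate equations of Oleinik-Radkevich \cite{OR}.

Section \ref{sect-dist} collects facts on distance functions. Section \ref{sect-control} presents the control problem and the first regularity theorem. Sections \ref{sect-HJB} and \ref{sect-unique} establish existence and uniqueness for \eqref{HJB0}. Sections \ref{sect-boundary} and \ref{sect-classical} concern the boundary and classical solutions, and Section \ref{sect-further} contains the examples. Three technical lemmas are proved in the Appendix.

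\medskip
\noindent{\bf Notation.}
\begin{itemize}
\item $w=(x,y)$; $D$, $D^2$: the gradient and Hessian in $w$; $\td_t,\td_x,\td_y$: partial derivatives, with $\td_{xy}\varphi\in\R^{m\times d}$;
\item $\cdot$ and $|\cdot|$: the Euclidean product and norm, also for matrices;
\item $\dbB$: the closed unit ball of $\R^m$; $\cK$: the nonempty compact convex subsets of $\R^m$, with the Hausdorff distance;
\item $C,c$: positive constants which may change from line to line.
\end{itemize}

\section{Distance functions of set-valued functions}\label{sect-dist}

\subsection{Functions with bounded second derivatives}

A continuous function on an open convex set is convex if, near each point, it lies above an affine function touching it at that point. Moreover, if $\varphi+C|\cdot|^2$ is convex and $\varphi-C|\cdot|^2$ is concave, then $\varphi$ is $C^{1,1}$ and $-2CI\le D^2\varphi\le 2CI$, see \cite[Section 3.3]{CS}. We use these two facts without further mention.

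We write $\varphi\in\Wl$ if, locally, $\varphi(t,w)$ is Lipschitz and $D\varphi$ is Lipschitz in $w$ uniformly in $t$. By interpolation, $D\varphi$ is then locally H\"older-$\frac12$ in $t$. We call $(t,w)$ a {\it regular point} of $\varphi$ if there are a number $\td_t\varphi$ and a symmetric matrix $D^2\varphi$ such that
\begin{equation}\label{regular}
\begin{aligned}
\varphi(t+s,w+\xi)&=\varphi+s\td_t\varphi+D\varphi\cdot\xi+\tfrac12\xi^\top D^2\varphi\,\xi+o(|s|+|\xi|^2),\\
D\varphi(t+s,w+\xi)&=D\varphi+D^2\varphi\,\xi+o(|s|^{1/2}+|\xi|).
\end{aligned}
\end{equation}
The next lemma is classical. A short proof is given in the Appendix.

\begin{lem}\label{lem-Bony}
Let $\varphi\in\Wl$ on an open set.

(i) Almost every point is regular.

(ii) Suppose $\varphi(t,w)\le\varphi(\hat t,\hat w)$ for all $(t,w)$ near $(\hat t,\hat w)$ with $t\ge\hat t$. Then, for every null set $\cN$ and $\kappa>0$, every neighborhood of $(\hat t,\hat w)$ contains a regular point outside $\cN$ at which $\td_t\varphi\le\kappa$, $|D\varphi|\le\kappa$ and $D^2\varphi\le\kappa I$.
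\end{lem}

\subsection{Convex set-valued functions}

For $\dbU:[0,T]\times\R^d\to\cK$, the support function, the signed distance and the squared distance are
\begin{equation}\label{r}
h_\dbU(t,x,p):=\max_{y\in\dbU(t,x)}p\cdot y,\qquad \br_\dbU(t,x,y):=\max_{|p|=1}[p\cdot y-h_\dbU(t,x,p)],\qquad \eta_\dbU:=\tfrac12(\br_\dbU^+)^2.
\end{equation}
Let $\pi_\dbU(t,x,y)$ be the projection of $y$ onto $\dbU(t,x)$, and $\bn_\dbU:=\td_y\br_\dbU$. We omit the subscript when $\dbU$ is clear. The function $\eta$ is convex in $y$, and $\td_y\eta=y-\pi$ is $1$-Lipschitz in $y$. We call $\{0<t<T,\ \br>0\}$ the {\it exterior} of $\dbU$.

\begin{defn}
(i) $\cW$ is the class of bounded continuous $\dbU:[0,T]\times\R^d\to\cK$ such that $\eta_\dbU\in\Wl$ on $(0,T)\times\R^{d+m}$.

(ii) $\dbU$ has the {\it interior ball property} if for each $T_0<T$ there is $\rho>0$ such that
\begin{equation}\label{ball}
\dbU(t,x)=\dbK(t,x)+\rho\dbB\quad\mbox{with }\dbK(t,x)\in\cK,\qquad t\le T_0,\ x\in\R^d.
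\end{equation}
\end{defn}

Let $\dbU\in\cW$. In the exterior, $\br$ and $\eta$ have the same regular points. At such a point, since $|\bn|=1$ nearby,
\begin{equation}\label{D2eta}
D\eta=\br D\br,\qquad D^2\eta=\br D^2\br+D\br(D\br)^\top,\qquad \bn^\top\td_{xy}\br=0,\qquad \td_{yy}\br\,\bn=0.
\end{equation}
We denote by $\lambda_\dbU\ge0$ the least eigenvalue of $\td_{yy}\br$ on $\bn^\perp$, with $\lambda_\dbU:=\infty$ if $m=1$. Thus $\lambda_\dbU>0$ if and only if $\td_{yy}\eta$ is positive definite.

By \eqref{D2eta}, bounds on $D^2\eta$ and $D\br$ give only $|D^2\br|\le C/\br$. Interior balls, which involve the variable $y$ alone, remove this singularity in $x$ as well.

\begin{lem}\label{lem-collar}
Let $\dbU\in\cW$ satisfy \eqref{ball}. Then $\br\in\Wl$ on $\{0<t<T_0,\ \br>-\rho/2\}$, and $D\br$ is constant along normal lines there. If, for some $t\le T_0$, we have $|D\br|+|D^2\eta|\le C_0$ a.e.\ on $\{0<\br(t,\cdot)<2\rho\}$, then $|D^2\br|\le C/\rho$ a.e.\ on $\{|\br(t,\cdot)|<\rho/2\}$, where $C$ depends only on $C_0,d,m$.
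\end{lem}

\begin{proof}
By \eqref{r}, $\br=\dist(y,\dbK)-\rho$ on $\{\br>-\rho\}$. On this set $\bn$ exists and is the maximizer in \eqref{r}. Along the line $y+s\bn$, as long as it stays in this set, $\bn$ is constant and $\br$ has slope one. Also $\bn$ is $(C/\rho)$-Lipschitz in $y$ on $\{\br\ge-3\rho/4\}$. For $|p|=1$, $s\ge0$ and $\br(t,x,y)>-\rho$ we have
\begin{equation}\label{sandwich}
0\le\br(t,x,y)+s-\br(t,x,y+sp)\le\tfrac s2|\bn(t,x,y)-p|^2.
\end{equation}
The first inequality holds because $\br$ is $1$-Lipschitz in $y$. The second follows by using $\bn(t,x,y)$ as a competitor in the formula for $\br(t,x,y+sp)$.

Take $(t,w)$ with $|\br|<\rho/2$, and put $p:=\bn(t,w)$, $\bar y:=y+\rho p$. Near $(x,\bar y)$ we have $|D^2\br|\le C/\rho$, by \eqref{D2eta}. For $x'$ near $x$, the point $y'':=\bar y-\rho\bn(t,x',\bar y)$ therefore satisfies $|y''-y|\le C|x'-x|$, and $\bn(t,x',y'')=\bn(t,x',\bar y)$. Hence, for $w'=(x',y')$ near $w$,
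\[
|\bn(t,w')-p|\le|\bn(t,x',y')-\bn(t,x',y'')|+|\bn(t,x',\bar y)-\bn(t,x,\bar y)|\le \tfrac C\rho|w'-w|.
\]
Now \eqref{sandwich} gives $|\br(t,w')+\rho-\br(t,x',y'+\rho p)|\le\frac C\rho|w'-w|^2$. So near $w$ the function $\br(t,\cdot)$ differs from an affine one by at most $\frac C\rho|w'-w|^2$, which proves the estimate. With local bounds in place of $C_0$, the same argument gives $C^{1,1}$ regularity in $w$, locally uniformly in $t$.

The first inequality in \eqref{sandwich} gives $\br(t',x,y)-\br(t,x,y)\ge\br(t',x,\bar y)-\br(t,x,\bar y)$. Exchanging $t$ and $t'$, we see that $\br$ is locally Lipschitz in $t$. Finally, $w'\mapsto\br(t,x',y')-\br(t,x',y'+sp)$ is minimal at $w$, so $D\br(t,x,y)=D\br(t,x,y+sp)$.
\end{proof}

\section{The multivariate control problem}\label{sect-control}

Let $B$ be the canonical $d$-dimensional Brownian motion, and $A$ a nonempty Borel subset of a Euclidean space. Let $\cA_t$ be the set of $A$-valued processes on $[t,T]$ that are progressively measurable for the augmented filtration $\mathbb F^t$ of $B-B_t$. For $\alpha\in\cA_t$, the triple $(X,Y,Z)=(X,Y,Z)^{t,x,\alpha}$, with values in $\R^d\times\R^m\times\R^{m\times d}$, solves
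\begin{equation}\label{FBSDE}
\begin{aligned}
dX_s&=b(s,X_s,\alpha_s)ds+\si(s,X_s,\alpha_s)dB_s,&X_t&=x,\\
dY_s&=-f(s,X_s,Y_s,Z_s,\alpha_s)ds+Z_sdB_s,&Y_T&=g(X_T),
\end{aligned}
\end{equation}
and $\dbV(t,x):={\rm cl}\{Y^{t,x,\alpha}_t:\alpha\in\cA_t\}$. The following assumption is in force in the rest of the paper.

\begin{assum}\label{assum-data}
(i) $b,\si,g$ and $f(\cdot,\cdot,0,0,\cdot)$ are bounded. The functions $b,\si,f$ are Lipschitz in $t$ and uniformly continuous in $a$, uniformly in the other variables.

(ii) The first derivatives of $b,\si,g$ in $x$, and of $f$ in $(x,y,z)$, are bounded and Lipschitz in these variables, uniformly in $(t,a)$.

(iii) There is $c_0>0$ such that $\sup_{a\in A}|\si^\top(t,x,a)\xi|\ge c_0|\xi|$ for all $t,x,\xi$.
\end{assum}

Condition (iii) allows every single matrix $\si(t,x,a)$ to be singular. Let $L$ be a Lipschitz constant of $f$ in $(y,z)$, and $K:=2L+L^2$. We use the standard $L^p$ estimates for SDEs and BSDEs freely, see \cite[Chapters 3 and 4]{Zhang}. In particular, $|Y|\le C$.

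We take three facts from \cite[Proposition 4.5, Theorem 4.10 and Step 1 of its proof]{IZ}, whose hypotheses on the coefficients follow from (i) and (ii). Their proofs use no geometric property of $A$.
\begin{itemize}
\item[(F1)] $\dbV(t,x)\in\cK$.
\item[(F2)] $Y_s^{t,x,\alpha}\in\dbV(s,X_s^{t,x,\alpha})$ for all $s\in[t,T]$, a.s.
\item[(F3)] Let $t+\delta\le T$, and let $\phi$ be $\cF^t_{t+\delta}$-measurable with $\phi\in\dbV(t+\delta,X^{t,x,\alpha}_{t+\delta})$ a.s. If $(Y^\phi,Z^\phi)$ solves the BSDE in \eqref{FBSDE} on $[t,t+\delta]$ with terminal value $\phi$, then $Y^\phi_t\in\dbV(t,x)$.
\end{itemize}

\subsection{Two preliminary estimates}

\begin{lem}\label{lem-Lip}
$\dbV$ is Lipschitz in $(t,x)$, and hence $\br_\dbV$ is Lipschitz. Moreover, for $t\le s\le T$ and with $\E_s$ the conditional expectation,
\begin{equation}\label{Zest}
\E_s\int_s^T|Z_u|^2du\le C(T-s),\qquad |Y_s-g(X_s)|\le C(T-s).
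\end{equation}
\end{lem}

\begin{proof}
The first bound is the BSDE estimate for $Y-g(X_s)$ on $[s,T]$. It implies $\E_s\int_s^T|f|du\le C(T-s)$. Taylor's formula gives $|\E_s[g(X_T)]-g(X_s)|\le C(T-s)$, and the second bound follows.

The Lipschitz continuity in $x$ is standard. For the time variable we use a time shift, as in the proof of \cite[Proposition 4.8]{IZ}. Let $\dbV^\delta(t,x)$ be the set value with horizon $T-\delta\ge t$ and terminal function $g$. By \eqref{Zest} with $s=T-\delta$ and BSDE stability, $\dbV(t,x)$ and $\dbV^\delta(t,x)$ are within distance $C\delta$. On the other hand, $\dbV(t+\delta,x)$ is obtained from $\dbV^\delta(t,x)$ by replacing $(b,\si,f)(s,\cdot)$ with $(b,\si,f)(s+\delta,\cdot)$. For each control this changes $Y_t$ by at most $C\delta$.
\end{proof}

A {\it deformation} of $A$ is a Borel map $\psi:A\times\{\theta\in\R^k:|\theta|<1\}\to A$ with $\psi(a,0)=a$, such that $(b,\si,f)(t,x,y,z,\psi(a,\theta))$ have first derivatives in $(x,y,z,\theta)$ that are bounded and Lipschitz in these variables, uniformly in $(t,a)$. The map $\psi(a,\theta)=a$ is always a deformation. We write $b_\theta,\si_\theta,f_\theta$ for the derivatives in $\theta$ at $\theta=0$.

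Fix $t,x,\alpha$ and a deformation $\psi$, and evaluate all derivatives of the coefficients along $(s,X_s,Y_s,Z_s,\alpha_s)$. For $\xi\in\R^d$ and a bounded $\mathbb F^t$-progressively measurable $\R^k$-valued process $v$, consider the linear system
\begin{equation}\label{linear}
\begin{aligned}
d\hat X&=\td_xb\,\hat Xds+(\td_x\si\,\hat X)dB,&\hat X_t&=\xi,\\
d\hat Y&=-[\td_xf\hat X+\td_yf\hat Y+\td_zf\hat Z+f_\theta v]ds+\hat ZdB,&\hat Y_T&=\td g(X_T)\hat X_T.
\end{aligned}
\end{equation}
The following expansion is proved in the Appendix.

\begin{lem}\label{lem-var}
Suppose $|v|\le\nu<1$, $b_\theta v=0$ and $\si_\theta v=0$. Let $\alpha'_s:=\psi(\alpha_s,v_s)$. Then, with $C$ independent of $t,x,\alpha,\xi,v$,
\[
|Y_t^{t,x+\xi,\alpha'}-Y_t^{t,x,\alpha}-\hat Y_t|\le C\big(|\xi|^2+(T-t)\nu^2\big).
\]
\end{lem}

\subsection{The regularity of the squared distance}

\begin{thm}\label{thm-reg}
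Let Assumption \ref{assum-data} hold. For each $R>0$, on $[0,T]\times\R^d\times\{|y|<R\}$ the function $\eta_\dbV$ is Lipschitz, and $D\eta_\dbV$ is Lipschitz in $(x,y)$ uniformly in $t$. In particular, $\dbV\in\cW$.
\end{thm}

\begin{proof}
The first assertion follows from Lemma \ref{lem-Lip}. Since $\eta(T,x,y)=\frac12|y-g(x)|^2$, we may fix $t<T$. Constants may depend on $R$, but not on $t$.

{\bf Step 1.} We prove the upper bound on second derivatives. With $v=0$ in \eqref{linear} we have $\hat Y_t=J\xi$ for a matrix $J$ with $|J|\le C$. By Lemma \ref{lem-var} and passage to the limit, for every $y'\in\dbV(t,x)$ there is such a $J$ with
\[
\dist(y'+J\xi,\dbV(t,x+\xi))\le C|\xi|^2,\qquad\xi\in\R^d.
\]
Take $y'=\pi:=\pi(t,x,y)$. For $|y|<R+1$ and $|\xi|,|\upsilon|\le1$ we obtain
\begin{equation}\label{semiconcave}
\eta(t,x+\xi,y+\upsilon)\le\eta(t,x,y)+(y-\pi)\cdot(\upsilon-J\xi)+C_1(|\xi|^2+|\upsilon|^2).
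\end{equation}
So $\eta(t,w)-C_1|w|^2$ is concave on $\R^d\times\{|y|<R+1\}$.

{\bf Step 2.} We prove the lower bound. Fix $(x,y)$ with $|y|<R$, and let $u(\xi,\upsilon)$ be the right side of \eqref{semiconcave} minus the left side. By Step 1, $u$ is convex and nonnegative on $\R^d\times\dbB$, and $u(0,0)=0$. By (F1), $\eta$ is convex in $y$, so $u(0,\upsilon)\le C_1|\upsilon|^2$.

Take $a\in A$ and $\delta\le T-t$. Write $\si:=\si(t,x,a)$, $\Delta B:=B_{t+\delta}-B_t$, and let $X$ correspond to the constant control $a$. Let $Y^0$ solve $dY^0_s=-f(s,X_s,Y^0_s,0,a)ds$ with $Y^0_t=y$, and put $\phi:=\pi(t+\delta,X_{t+\delta},Y^0_{t+\delta})$. The pair $(Y^0,0)$ solves the BSDE with terminal value $Y^0_{t+\delta}$. By (F3) and BSDE stability,
\[
\eta(t,x,y)\le\tfrac12|y-Y_t^\phi|^2\le e^{K\delta}\,\E[\eta(t+\delta,X_{t+\delta},Y^0_{t+\delta})]\le\E[\eta(t,x+\si\Delta B,y)]+C\delta.
\]
The last step uses Lemma \ref{lem-Lip}, $|Y^0_{t+\delta}-y|\le C\delta$, and $\E|X_{t+\delta}-x-\si\Delta B|\le C\delta$. Thus $\E[u(\si\Delta B,0)]\le C\delta$.

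The function $\omega\mapsto u(\sqrt\delta\si\omega,0)$ on $\R^d$ is convex and nonnegative. Its value at a point $|\omega|\le1$ is at most its average over the unit ball centered at $\omega$, hence at most a dimensional constant times its Gaussian mean. So $u(\cdot,0)\le C\delta$ on each set $\{\sqrt\delta\si(t,x,a)\omega:|\omega|\le1\}$, $a\in A$, and by convexity on the closed convex hull of their union. This hull has support function $\sqrt\delta\sup_a|\si^\top(t,x,a)\,\cdot\,|$, so it contains the ball of radius $c_0\sqrt\delta$.

Since $\delta$ is arbitrary, $u(\xi,0)\le C|\xi|^2$ for small $\xi$. Therefore, near the origin,
\[
u(\xi,\upsilon)\le\tfrac12u(2\xi,0)+\tfrac12u(0,2\upsilon)\le C(|\xi|^2+|\upsilon|^2).
\]
It follows that $\eta(t,w)+C|w|^2$ is convex on $\R^d\times\{|y|<R\}$. With Step 1, this proves the theorem.
\end{proof}

\section{The set-valued HJB equation}\label{sect-HJB}

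Let $\dbU\in\cW$. For $(a,z)\in A\times\R^{m\times d}$, and with $b,\si$ evaluated at $(t,x,a)$, put
\[
\Sigma:=\begin{pmatrix}\si\\ z\end{pmatrix}\in\R^{(d+m)\times d},\qquad N:=\td_{xy}\br\,\si+\td_{yy}\br\,z.
\]
At a point $(t,x,y)$ where $\br\ge0$ and the derivatives exist, define
\begin{equation}\label{L}
\begin{gathered}
G(a,z):=\td_t\br+b\cdot\td_x\br+\tfrac12\tr(\Sigma^\top D^2\br\,\Sigma)-\tfrac{\br}2|N|^2-\bn\cdot f(t,x,y-\br\bn,z-\br N,a),\\
\cL\dbU(t,x,y):=-\inf\{G(a,z):\ \Sigma^\top D\br=0\}.
\end{gathered}
\end{equation}
The constraint says that $z=-\bn(\td_x\br)^\top\si+\zeta$, where the columns of $\zeta$ are tangent. So on $\{\br=0\}$, $\cL$ is the operator of \cite[(5.3)--(5.4)]{IZ}. The terms containing the factor $\br$ are explained by Proposition \ref{prop-transport}.

\begin{defn}
A function $\dbU\in\cW$ is a {\it strong supersolution} if $\cL\dbU\le0$ a.e.\ in its exterior. It is a {\it strong subsolution} if $\cL\dbU\ge0$ at a.e.\ exterior point where $\lambda_\dbU>0$. It is a {\it strong solution} if it is both, that is, if a.e.\ in its exterior
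\begin{equation}\label{HJB}
\max\{\cL\dbU,\,-\lambda_\dbU\}=0.
\end{equation}
\end{defn}

Below, ``a.e.\ on the boundary'' means: for a.e.\ $(t,x)$, at almost every boundary point of $\dbU(t,x)$ with respect to surface measure.

\begin{prop}\label{prop-transport}
Let $\dbU\in\cW$ have the interior ball property. Then $\td_t\br$ and $D^2\br$ exist a.e.\ on the boundary, and $\dbU$ is a strong solution if and only if \eqref{HJB} holds a.e.\ on the boundary.
\end{prop}

\begin{proof}
Let $(t,x,\bar y)$ be a regular exterior point. Let $s$, $p$ and $y=\bar y-sp$ be the values of $\br$, $\bn$ and $\pi$ there. We compare the derivatives of $\br$ at $\bar y$ and at $y$.

By Lemma \ref{lem-collar}, $\Psi(x',y'):=(x',y'-s\bn(t,x',y'))$ is a Lipschitz map from a neighborhood of $(x,\bar y)$ onto a neighborhood of $(x,y)$. It has the Lipschitz inverse $(x',y'+s\bn(t,x',y'))$, and $D\br\circ\Psi=D\br$. As $\Psi$ is differentiable at $(x,\bar y)$, its differential is invertible and $\Psi^{-1}$ is differentiable at $(x,y)$. Hence $D\br(t,\cdot)$ is differentiable at $(x,y)$, and
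\begin{equation}\label{transport}
D^2\br(t,x,y)\,D\Psi(x,\bar y)=D^2\br(t,x,\bar y).
\end{equation}

By \eqref{regular}, $\bn(t',x,\bar y)=p+o(|t'-t|^{1/2})$. This vector is also the value of $\bn(t',x,\cdot)$ at the point $\bar y-s\bn(t',x,\bar y)=y+o(|t'-t|^{1/2})$. So $\bn(t',x,y)=p+o(|t'-t|^{1/2})$, and \eqref{sandwich} shows that $\td_t\br(t,x,y)$ exists and equals $\td_t\br(t,x,\bar y)$.

Compute $N$ at $\bar y$. The matrix $\Sigma':=D\Psi\,\Sigma$ corresponds to $z':=z-sN$. For fixed $a$, the map $z\mapsto z'$ is a bijection, and $\Sigma'^\top D\br=\Sigma^\top D\br$ by \eqref{D2eta}. From \eqref{transport},
\[
\tr(\Sigma'^\top D^2\br(t,x,y)\Sigma')=\tr(\Sigma^\top D^2\br(t,x,\bar y)\Sigma)-s|N|^2.
\]
Thus $G(a,z')$ at $y$ equals $G(a,z)$ at $\bar y$, and $\cL\dbU(t,x,y)=\cL\dbU(t,x,\bar y)$. By \eqref{transport} again, $\td_{yy}\br$ has the same rank at the two points, so $\lambda_\dbU$ vanishes at both or at neither.

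Finally, for fixed $(t,x)$ the map $(y,s)\mapsto y+s\bn(t,x,y)$ is a locally bi-Lipschitz bijection from the boundary times $(0,\infty)$ onto the complement of $\dbU(t,x)$. The result follows from Fubini's theorem.
\end{proof}

It is convenient to express $\cL$ through $\eta$. At a regular exterior point let $Q(a,z):=\td_{xy}\eta\,\si+\td_{yy}\eta\,z$ and, with $\Sigma$ formed from $(a,z)$,
\[
\Phi(a,z,z'):=\td_t\eta+b\cdot\td_x\eta+\tfrac12\tr(\Sigma^\top D^2\eta\,\Sigma)-\tfrac12|z-z'|^2-\td_y\eta\cdot f(t,x,\pi,z',a).
\]
We also need the linear operators
\[
\cD^{a,z}\varphi:=\td_t\varphi+b\cdot\td_x\varphi-\td_y\varphi\cdot f(t,x,y,z,a)+\tfrac12\tr(\Sigma^\top D^2\varphi\,\Sigma).
\]

\begin{lem}\label{lem-algebra}
At each regular exterior point of $\dbU\in\cW$, with infima over all of $A\times\R^{m\times d}$,
\begin{gather}
\inf_{a,z}\Phi(a,z,z-Q(a,z))=-\br\,\cL\dbU,\label{Phi}\\
-\br\,\cL\dbU-K\eta\ \le\ \inf_{a,z}\cD^{a,z}\eta\ \le\ -\br\,\cL\dbU+K\eta.\label{twosided}
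\end{gather}
\end{lem}

\begin{proof}
Put $\beta:=\Sigma^\top D\br$ and $z^0:=z-\bn\beta^\top$. Then $(a,z^0)$ satisfies the constraint in \eqref{L}. By \eqref{D2eta}, replacing $z$ with $z^0$ changes neither $N$ nor $\tr(\Sigma^\top D^2\br\,\Sigma)$. Also $Q=\br N+\bn\beta^\top$ and $|Q|^2=\br^2|N|^2+|\beta|^2$. Hence $\Phi(a,z,z-Q)=\br G(a,z^0)$, which gives \eqref{Phi}.

Let $z':=z-Q(a,z)$. Then
\[
\cD^{a,z}\eta-\Phi(a,z,z')\ge\tfrac12|Q|^2-L\br(\br+|Q|)\ge-K\eta.
\]
Since $\td_{yy}\eta\le I$, the function $\Phi(a,\cdot,z')$ is concave, and its gradient vanishes at $z$. So
\[
\cD^{a,z'}\eta\le\Phi(a,z',z')+L\br^2\le\Phi(a,z,z')+K\eta.
\]
These two inequalities and \eqref{Phi} give \eqref{twosided}.
\end{proof}

\begin{thm}\label{thm-exist}
Let Assumption \ref{assum-data} hold. Then $\dbV$ is a strong solution of \eqref{HJB}, and $\dbV(T,x)=\{g(x)\}$.
\end{thm}

\begin{proof}
The terminal condition is clear, and $\dbV\in\cW$ by Theorem \ref{thm-reg}. Fix a regular exterior point $(t,x,y)$. Functions written without arguments are evaluated there.

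{\bf Step 1.} We show that $\cL\dbV\le0$. Fix $(a,z)$, and put $Q:=Q(a,z)$, $z':=z-Q$. Let $X$ correspond to the constant control $a$, let $\Delta B:=B_{t+\delta}-B_t$, and set
\[
\phi:=\pi(t+\delta,X_{t+\delta},y+z\Delta B),\qquad \chi:=y+z\Delta B-\phi=\td_y\eta(t+\delta,X_{t+\delta},y+z\Delta B).
\]
Since $\eta$ grows quadratically and $\td_y\eta$ linearly, the remainders in \eqref{regular} can be integrated. As $\delta\to0$,
\begin{gather*}
\chi=\td_y\eta+Q\Delta B+o(\sqrt\delta),\qquad\phi=\pi+z'\Delta B+o(\sqrt\delta)\qquad\mbox{in }L^2,\\
\tfrac12\E|\chi|^2=\E[\eta(t+\delta,X_{t+\delta},y+z\Delta B)]=\eta+\delta\big[\td_t\eta+b\cdot\td_x\eta+\tfrac12\tr(\Sigma^\top D^2\eta\,\Sigma)\big]+o(\delta).
\end{gather*}
Comparing $(Y^\phi_s,Z^\phi_s)$ with $(\pi+z'(B_s-B_t),z')$ by BSDE stability, we get $\E\sup_s|Y_s^\phi-\pi|^2=O(\delta)$ and $\E\int_t^{t+\delta}|Z^\phi_s-z'|^2ds=o(\delta)$. Therefore
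\[
y-Y^\phi_t=\E[\chi]-\delta f(t,x,\pi,z',a)+o(\delta).
\]
Moreover $|\E[\chi]|^2=\E|\chi|^2-\delta|Q|^2+o(\delta)$. By (F3),
\[
\eta\le\tfrac12|y-Y_t^\phi|^2=\eta+\delta\,\Phi(a,z,z')+o(\delta).
\]
So $\Phi(a,z,z')\ge0$, and \eqref{Phi} gives $\cL\dbV\le0$.

{\bf Step 2.} Suppose, for a contradiction, that $\lambda_\dbV>0$ and $c_1:=-\br\,\cL\dbV>0$. In this step we construct a Borel map $\hat z(a,z')$ such that, for some $c_2>0$,
\begin{equation}\label{select}
|\hat z(a,z')|\le C(1+|z'|),\qquad\Phi(a,\hat z(a,z'),z')\ge 2c_2(1+|z'|^2).
\end{equation}
As $\td_{yy}\eta$ is positive definite, $\Phi(a,z',z')\ge c|z'|^2-C$. So we may take $\hat z=z'$ for large $|z'|$.

For the remaining $z'$, let $S:=I-\td_{yy}\eta$, let $S^+$ be its pseudoinverse, and let $\Pi$ be the orthogonal projection onto $\ker S$. With the convention $0/0=0$, put
\[
\mu:=z'+\td_{xy}\eta\,\si,\qquad e:=\Pi\mu,\qquad z'':=z'-e,\qquad \hat z:=S^+\mu+\Pi z''+\big(\tfrac12|e|+L\br\big)\frac e{|e|}.
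\]
Then $S\hat z=\mu-e$, which means $z''=\hat z-Q(a,\hat z)$. So $\Phi(a,\hat z,z'')\ge c_1$ by \eqref{Phi}. Also
\[
\Phi(a,\hat z,z')-\Phi(a,\hat z,z'')\ge(\hat z-z'')\cdot e-\tfrac12|e|^2-L\br|e|=0.
\]
This proves \eqref{select}.

{\bf Step 3.} For $\kappa\in(0,1)$, let $\varphi(s,w')$ be the Taylor polynomial \eqref{regular} of $\eta$ at $(t,w)$, minus $\kappa(s-t+|w'-w|^2)$. For small $\rho\in(0,1)$ with $\rho^2<T-t$, we have $\varphi\le\eta$ whenever $s\ge t$ and $s-t+|w'-w|^2\le\rho^2$.

Given $\e\in(0,\rho)$, choose $\alpha\in\cA_t$ such that the solution of \eqref{FBSDE} satisfies $|Y_t-\pi|\le\e$. Define
\begin{gather*}
\bar Y_s:=y+\int_t^s\hat z(\alpha_u,Z_u)dB_u,\qquad M_s:=\varphi(s,X_s,\bar Y_s)-\tfrac12|\bar Y_s-Y_s|^2,\\
\vartheta:=\inf\{s\ge t:\ s-t+|X_s-x|^2+|\bar Y_s-y|^2+|Y_s-\pi|^2\ge\rho^2\}.
\end{gather*}
By It\^o's formula, on $[t,\vartheta]$ the drift of $M$ differs from $\Phi(\alpha_s,\hat z(\alpha_s,Z_s),Z_s)$ by at most $C(\kappa+\rho)(1+|Z_s|^2)$, where $C$ is independent of $\kappa,\rho,\e,\alpha$. Fix $\kappa$, and then $\rho$, so that $C(\kappa+\rho)\le c_2$.

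We have $M_t\ge-C\e$, and (F2) gives $M_\vartheta\le0$. By \eqref{select},
\[
c_2\,\E\int_t^\vartheta(1+|Z_s|^2)ds\le C\e.
\]
On the other hand, the definition of $\vartheta$ and the It\^o isometry give
\[
\rho^2\le C\e^2+C\,\E\int_t^\vartheta(1+|Z_s|^2)ds.
\]
Letting $\e\to0$ yields the contradiction.
\end{proof}

\section{The uniqueness of the strong solution}\label{sect-unique}

Because $z$ is unbounded in \eqref{L}, small errors in the derivatives cannot be neglected. We absorb them with a barrier that is coercive in $z$.

\begin{thm}\label{thm-unique}
Let Assumption \ref{assum-data} hold. If $\dbU_1$ is a strong subsolution, $\dbU_2$ is a strong supersolution, and $\dbU_1(T,\cdot)\subset\dbU_2(T,\cdot)$, then $\dbU_1\subset\dbU_2$ everywhere. Consequently, $\dbV$ is the unique strong solution of \eqref{HJB} with terminal value $\{g(x)\}$.
\end{thm}

\begin{proof}
Write $\eta_i:=\eta_{\dbU_i}$.

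{\bf Step 1.} At almost every point of $(0,T)\times\R^{d+m}$,
\begin{equation}\label{ae}
\inf_{a,z}\cD^{a,z}\eta_2\ge-K\eta_2,\qquad\inf_{a,z}\big[\cD^{a,z}\eta_1-\kappa|z|^2\big]\le K\eta_1\quad\mbox{for all }\kappa>0.
\end{equation}
Indeed, $\td_t\eta_i$, $D\eta_i$ and $D^2\eta_i$ vanish a.e.\ on $\{\eta_i=0\}$. In the exteriors, \eqref{ae} follows from \eqref{twosided}, except for the second inequality at points where $\lambda_{\dbU_1}=0$. At those points the infimum is $-\infty$, as we see by taking large $z$ with columns in $\ker\td_{yy}\eta_1$.

{\bf Step 2.} If the inclusion fails, then by continuity $\eta_1(t_0,w_0)=0<\eta_2(t_0,w_0)$ at some point with $0<t_0<T$. Choose $R$ such that all values of $\dbU_1$ lie in $(R-1)\dbB$. For large $\mu$, the function $\chi:=|y|^2-\sqrt{1+|x|^2}+\mu t$ satisfies $\cD^{a,z}\chi\ge\frac12(1+|z|^2)$ on $\{|y|\le R\}$. Thus $u:=e^{Kt}\eta_2+\e\chi$ satisfies, a.e.\ on this set,
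\begin{equation}\label{strict}
\cD^{a,z}u\ge\tfrac\e2(1+|z|^2)\qquad\mbox{for all }(a,z).
\end{equation}
Fix $\e>0$ so small that $u(t_0,w_0)>\e(R^2+\mu T)$. Then fix $R'>|x_0|$ so large that $u<u(t_0,w_0)$ when $|x|=R'$ and $|y|\le R$.

Let $(t_k,w_k)$ maximize $u-k\eta_1$ on $O:=[t_0,T]\times\{|x|\le R'\}\times\{|y|\le R\}$. By the usual penalization argument, $k\eta_1(t_k,w_k)\to0$, and every limit point maximizes $u$ on $O\cap\{\eta_1=0\}$. Such a maximizer satisfies $|x|<R'$ and $|y|<R$. It also satisfies $t<T$, since $\eta_1(T,w)=0$ implies $\eta_2(T,w)=0$. Fix $k$ so large that $(t_k,w_k)$ satisfies these three strict inequalities and $Kk\eta_1(t_k,w_k)<\e/4$.

Apply Lemma \ref{lem-Bony} (ii) to $u-k\eta_1$. We find a nearby point, regular for both $\eta_1$ and $\eta_2$, at which \eqref{ae} and \eqref{strict} hold, $Kk\eta_1<\e/4$, and
\[
\cD^{a,z}(u-k\eta_1)\le\tfrac\e4(1+|z|^2)\qquad\mbox{for all }(a,z).
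\]
At this point $k\cD^{a,z}\eta_1\ge\frac\e4(1+|z|^2)$ for all $(a,z)$. Then \eqref{ae} with $\kappa=\e/(4k)$ gives $\e/4\le Kk\eta_1$, a contradiction. The last assertion follows from Theorem \ref{thm-exist}.
\end{proof}

\section{The regularity of the boundary}\label{sect-boundary}

To exclude corners, we ask that the control can move $f$ in $m-1$ directions while leaving $(b,\si)$ unchanged to first order.

\begin{assum}\label{assum-rank}
We have $m\ge2$, and there is a deformation $\psi$ with the following property. For each $R$ there is $c_R>0$ such that, at every $(t,x,y,z,a)$ with $|y|+|z|\le R$,
\[
b_\theta v=0,\qquad\si_\theta v=0,\qquad|f_\theta v|\ge c_R|v|
\]
for all $v$ in some $(m-1)$-dimensional subspace of $\R^k$, which may depend on the point.
\end{assum}

\begin{rem}\label{rem-rank}
The time-one flow $\psi(a,\theta)$ of $\dot a=\theta-(\theta\cdot a)a$ preserves the closed unit ball, and $\td_\theta\psi(a,0)=I-aa^\top$ is the identity on $a^\perp$. So the assumption holds in the following two cases, provided $m\ge2$ and Assumption \ref{assum-data} (ii) also covers the variable in the ball.

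(i) $A=A_1\times\dbB$, the coefficients $b,\si$ do not depend on $a_2\in\dbB$, and $\td_{a_2}f$ is uniformly invertible.

(ii) $A$ is the closed unit ball of $\R^{d+m}$, $\si$ is uncontrolled, and $\td_a(b,f)$ is uniformly invertible. Here one uses $a^\perp\cap\ker\td_ab$.
\end{rem}

\begin{thm}\label{thm-boundary}
Let Assumptions \ref{assum-data} and \ref{assum-rank} hold. There are $c,C>0$ such that, for all $t<T$:

(i) $\dbV(t,x)=\dbK(t,x)+c(T-t)\dbB$ with $\dbK(t,x)\in\cK$, for every $x$.

(ii) The Lipschitz function $\br_\dbV$ is $C^{1,1}$ in $(x,y)$ on $\{|\br_\dbV|<\frac c2(T-t)\}$, with $|D^2\br_\dbV|\le C/(T-t)$. In particular, the boundary of $\dbV(t,x)$ is a $C^{1,1}$ hypersurface.

Moreover, \eqref{HJB} holds for $\dbV$ a.e.\ on the boundary. No other function in $\cW$ with the interior ball property and terminal value $\{g(x)\}$ satisfies \eqref{HJB} a.e.\ on its boundary.
\end{thm}

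\begin{proof}
Given (i), part (ii) follows from Lemmas \ref{lem-collar} and \ref{lem-Lip} and Theorem \ref{thm-reg}. The last two statements follow from Proposition \ref{prop-transport} and Theorem \ref{thm-unique}. It remains to prove (i). Fix $(t,x)$ and put $\tau:=T-t$.

{\bf Step 1.} For a symmetric matrix $M$, let $\ell(M)$ be the sum of its two least eigenvalues. This function is concave and positively homogeneous. We claim that for each $y\in\dbV(t,x)$ there is a symmetric $M\ge0$ with
\begin{equation}\label{Gram}
|M|\le C\tau,\qquad\ell(M)\ge c_1\tau,\qquad\dist(y+Mq,\dbV(t,x))\le C_1\tau|q|^2\quad\mbox{for }|q|\le q_0,
\end{equation}
where the positive constants are independent of $(t,x,y)$. By compactness it suffices to treat $y=Y_t^{t,x,\alpha}$.

Along this trajectory, let $\Gamma$ be the $m\times m$ solution of
\[
d\Gamma_s=\Gamma_s\Big(\td_yf\,ds+\sum_{j=1}^d\td_{z_j}f\,dB^j_s\Big),\qquad\Gamma_t=I,
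\]
where $z_j$ is the $j$-th column of $z$. Both $\Gamma$ and $\Gamma^{-1}$ solve linear equations with bounded coefficients, so they have bounded moments. By \eqref{Zest} and Chebyshev's inequality, there is $R$, depending only on the data, such that the set
\[
E:=\{(s,\omega):\ |Y_s|+|Z_s|\le R,\ |\Gamma_s|+|\Gamma_s^{-1}|\le R\}
\]
satisfies $\E\int_t^T{\bf 1}_E\,ds\ge\tau/2$.

Let $\Pi_s$ be the orthogonal projection onto $\ker b_\theta\cap\ker\si_\theta$, which is a Borel function of $(b_\theta,\si_\theta)$. Put
\[
S_s:={\bf 1}_E\,\Gamma_sf_\theta\Pi_s,\qquad M:=\E\int_t^TS_sS_s^\top ds,\qquad v_s:=S_s^\top q.
\]
The process $S$ is bounded, and on $E$ it has at least $m-1$ singular values not less than $c_R/R$. Hence $\ell(M)\ge\E\int_t^T\ell(S_sS_s^\top)ds\ge c_1\tau$. Next, $|v|\le C|q|$, $b_\theta v=0$ and $\si_\theta v=0$. For $\xi=0$, It\^o's formula for $\Gamma\hat Y$ gives $\hat Y_t=\E\int_t^T\Gamma_sf_\theta v_sds=Mq$. So Lemma \ref{lem-var} yields \eqref{Gram}.

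{\bf Step 2.} Write $h:=h_\dbV(t,x,\cdot)$. Let $|p|=1$, choose $y\in\dbV(t,x)$ with $p\cdot y=h(p)$, and take $M$ as in \eqref{Gram}. Then $p\cdot Mq\le C_1\tau|q|^2$ for all small $q$, so $Mp=0$. Consequently $q\cdot Mq\ge c_1\tau|q|^2$ for $q\perp p$.

Let $\kappa:=\min\{q_0,c_1/(4C_1)\}$ and $\rho:=c_1\kappa\tau$. For $q\perp p$ with $|q|\le1$, apply \eqref{Gram} to $\kappa q$:
\[
h(p+q)\ge(p+q)\cdot y+(c_1\kappa-2C_1\kappa^2)\tau|q|^2\ge(p+q)\cdot y+\tfrac\rho2|q|^2.
\]
Since $|p+q|\le1+\frac12|q|^2$, we obtain
\[
h(p+q)-\rho|p+q|\ge(p+q)\cdot(y-\rho p),
\]
with equality at $q=0$. By homogeneity, near every nonzero point the function $h-\rho|\cdot|$ lies above a linear function touching it there. It is therefore convex on segments avoiding the origin. As $m\ge2$, it is convex on all segments by continuity. So it is the support function of some $\dbK(t,x)\in\cK$, which proves (i).
\end{proof}

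\section{Classical solutions near the terminal time}\label{sect-classical}

A classical solution in the sense of \cite[Definition 5.4]{IZ} is continuous up to $T$ and satisfies $\cL\dbU=0$ at every boundary point with $t<T$. For each $T_0<T$ it is also required that, on $\{t\le T_0\}$, $\lambda_\dbU$ be bounded away from zero on the boundary, and that $\br_\dbU$ be $C^{1,2}$ in a uniform neighborhood of the boundary, with derivatives that are bounded and Lipschitz in $y$.

The way $\dbV$ grows out of the point $g(x)$ is governed by
\[
\Theta(x,a):=\td g\,b+\tfrac12\tr(\si^\top\td^2g\,\si)+f(T,x,g,\td g\,\si,a)\in\R^m,\qquad H(x,p):=\max_{a\in A}p\cdot\Theta(x,a),
\]
where $b,\si$ are evaluated at $(T,x,a)$ and the trace is taken componentwise.

\begin{assum}\label{assum-smooth}
(i) We have $m\ge2$, and $A$ is a compact $C^\infty$ submanifold, possibly with boundary. The functions $b,\si,f,g$ are $C^\infty$, and each of their derivatives is bounded when $(y,z)$ is bounded.

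(ii) Each function in the $C^2(A)$-closure of $\{p\cdot\Theta(x,\cdot):x\in\R^d,|p|=1\}$ has a unique maximizer, which is nondegenerate. That is, it is either an interior point with negative definite Hessian, or a boundary point with positive outward derivative and negative definite Hessian along the boundary.

(iii) The function $H$, which is smooth for $p\ne0$ by (ii), satisfies $\td_{pp}H(x,p)\ge cI$ on $p^\perp$ for all $x$ and $|p|=1$, for some $c>0$.
\end{assum}

For instance, (ii) and (iii) hold if $A=\dbB$, $f=a+f^0(t,x,y,z)$, and the first two derivatives of $(b,\si)(T,x,\cdot)$ are uniformly small enough. We need the following local existence result, proved in the Appendix.

\begin{lem}\label{lem-local}
Let $F$ and a matrix-valued function $\Xi$ be bounded, together with all their derivatives, on the set of $(t,w,u,q,M)$ with $t\in[T-\e,T]$, $w\in\R^n$, $M$ symmetric and $|(u,q,M)|\le\e$. Suppose $\td_MF=\frac12\Xi\Xi^\top$. Then, for some $\delta>0$, the problem
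\[
\td_tu+F(t,w,u,Du,D^2u)=0,\qquad u(T,\cdot)=0
\]
has a smooth solution on $[T-\delta,T]\times\R^n$ with bounded derivatives of all orders.
\end{lem}

\begin{thm}\label{thm-classical}
Let Assumptions \ref{assum-data} and \ref{assum-smooth} hold. Then there is $\delta>0$ such that $\dbV$ is a classical solution on $[T-\delta,T)\times\R^d$. On this interval $\br_\dbV$ is $C^\infty$ near the boundary, and the principal curvatures lie between $c/(T-t)$ and $C/(T-t)$.
\end{thm}

\begin{proof}
We construct a smooth support function $h$, and identify it by Theorem \ref{thm-unique}.

{\bf Step 1.} We define the Hamiltonian. Let $J=(q,y,M)$ stand for $(\td_xh,\td_ph,\td^2h)$, where the symmetric matrix $M$ has blocks $M_{xx}$, $M_{xp}\in\R^{m\times d}$ and $M_{pp}$. Let $J_0(x,p)$ be this triple for the function $p\cdot g(x)$. For $|p|=1$ and $z,P\in\R^{m\times d}$, put
\[
\Lambda(a,z,P):=b\cdot q+\tfrac12\tr(\Xi^\top M\Xi)-P\cdot z+p\cdot f(t,x,y,z,a),\qquad\Xi:=\begin{pmatrix}\si\\ P\end{pmatrix}.
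\]
Its critical points in $(z,P)$ are given by
\begin{equation}\label{critical}
z=M_{xp}\si+M_{pp}P,\qquad P=\td_z(p\cdot f)(t,x,y,z,a).
\end{equation}
For $J$ near $J_0$ the block $M_{pp}$ is small. By the contraction principle, \eqref{critical} then has a unique solution, which is bounded and smooth in all variables. Let $\tilde\Lambda(a)$ be the critical value. At $t=T$ and $J=J_0$ it equals $p\cdot\Theta(x,a)$.

The closure in Assumption \ref{assum-smooth} (ii) is compact, and having a unique nondegenerate maximizer is an open condition in $C^2(A)$. So, if $T-t$ and $|J-J_0|$ are small enough, uniformly in $(x,p)$, then $\tilde\Lambda$ has a unique, uniformly nondegenerate maximizer $a^*$. By the implicit function theorem, $a^*$ and $F_0(t,x,p,J):=\tilde\Lambda(a^*)$ have bounded derivatives of all orders. By the envelope theorem, $\td_MF_0=\frac12\Xi^*\Xi^{*\top}$, where $\Xi^*$ is evaluated at $a^*$ and the corresponding solution of \eqref{critical}.

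{\bf Step 2.} We find $h$, positively homogeneous of degree one in $p$, such that
\begin{equation}\label{h}
\td_th+F_0(t,x,p,\td_xh,\td_ph,\td^2h)=0\quad\mbox{for }|p|=1,\qquad h(T,x,p)=p\cdot g(x).
\end{equation}
For smooth $u$ on $\R^d\times\R^m$ and $\tilde p\ne0$, let $p:=\tilde p/|\tilde p|$. Let $j[u](x,\tilde p)$ be the triple $J$, at $(x,p)$, of the homogeneous function $(x',p')\mapsto|p'|\,u(x',|\tilde p|\,p'/|p'|)$. It is linear in the value, the gradient and the Hessian of $u$ at $(x,\tilde p)$, with coefficients smooth in $\tilde p$. The Hessian of $u$ enters only the component $M$, through $E^\top\td^2u\,E$, where $E:={\rm diag}(I,|\tilde p|(I-pp^\top))$.

Take $\chi\in C_c^\infty((\frac12,2))$ with $\chi(1)=1$. Lemma \ref{lem-local}, with $\chi E\Xi^*$ in the role of $\Xi$, applies to
\[
\td_tu+\chi^2(|\tilde p|)\,F_0\big(t,x,p,J_0(x,p)+j[u]\big)=0,\qquad u(T,\cdot)=0.
\]
Then $h(t,x,p):=p\cdot g(x)+|p|u(t,x,p/|p|)$ solves \eqref{h}, and all its derivatives are bounded on $\{|p|=1\}$.

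{\bf Step 3.} We pass from $h$ to a set-valued function. Since $\td_th(T,\cdot)=-H$, we have $\td_{pp}h=(T-t)\td_{pp}H+O((T-t)^2)$ for $|p|=1$. After reducing $\delta$,
\[
c(T-t)I\le\td_{pp}h\le C(T-t)I\qquad\mbox{on }p^\perp.
\]
So $h-c(T-t)|p|$ is convex in $p$, and $h=h_\dbU$ for a bounded Lipschitz $\dbU$ with the interior ball property.

Where $t<T$ and $\br>-c(T-t)$, the pair $(\bn,\br)$ solves $y=\td_ph(t,x,\bn)+\br\bn$, and $\td_{pp}h+\br I$ is positive definite on $\bn^\perp$. By the inverse function theorem, $\br$ is $C^\infty$ there. Its derivatives are bounded on $\{t\le T_0,\ |\br|\le\frac c2(T-T_0)\}$ for each $T_0<T$. In particular $\dbU\in\cW$ on $[T-\delta,T]$. The principal curvatures are the reciprocals of the eigenvalues of $\td_{pp}h$ on $p^\perp$, so they satisfy the stated bounds.

{\bf Step 4.} We verify the equation. At a boundary point $y=\td_ph(t,x,p)$, $|p|=1$, we have $\td_t\br=-\td_th$ and $D\br=(-\td_xh,p)$. By homogeneity, the constraint in \eqref{L} holds exactly when $z=\td_{xp}h\,\si+\td_{pp}h\,P$ for some $P\in\R^{m\times d}$. Adding multiples of $p$ to the columns of $P$ changes neither $z$ nor $P^\top\td_{pp}h\,P$. Taking these columns in $p^\perp$, and differentiating the identity for $D\br$ along the columns of $\Xi$, we find
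\[
\tr(\Sigma^\top D^2\br\,\Sigma)=-\tr(\si^\top\td_{xx}h\,\si)+\tr(P^\top\td_{pp}h\,P).
\]
Hence
\[
\cL\dbU=\td_th+\sup_{a,P}\Big[b\cdot\td_xh+\tfrac12\tr(\si^\top\td_{xx}h\,\si)-\tfrac12\tr(P^\top\td_{pp}h\,P)+p\cdot f(t,x,y,z,a)\Big],
\]
and the bracket equals $\Lambda(a,z,P)$. For fixed $a$ the supremum in $P$ is attained, because $f$ has linear growth. A maximizer satisfies $\td_{pp}h\,(P-\td_z(p\cdot f))=0$. After adding multiples of $p$ to its columns, it satisfies \eqref{critical}. So the supremum in $P$ is $\tilde\Lambda(a)$, and $\cL\dbU=0$ by \eqref{h}.

Thus $\dbU$ is a classical solution. It is a strong solution by Proposition \ref{prop-transport}, and Theorem \ref{thm-unique} on $[T-\delta,T]$ gives $\dbU=\dbV$.
\end{proof}

\section{Further discussions}\label{sect-further}

\subsection{The loss of smoothness in finite time}

As in \cite[Example 4.7]{IZ}, we deform a disc by a change of variables. Here, however, the driver does not depend on $z$.

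\begin{eg}\label{eg-flat}
Let $d=1$, $m=2$, $T>1$, $A=\dbB$, $b=0$, $\si=1$, $g=0$, and
\[
f(y,a):=\big(a_1,\ a_2+\chi(y_1)a_1\big)^\top,
\]
where $\chi\in C_c^\infty(\R)$ and $\chi(s)=s$ for $|s|\le T$. Assumptions \ref{assum-data}, \ref{assum-rank} and \ref{assum-smooth} all hold, by Remark \ref{rem-rank} and because $\Theta(x,a)=a$. With $\tau:=T-t$, we claim that
\begin{equation}\label{Vexample}
\dbV(t,x)={\rm conv}\,\Omega_\tau,\qquad\Omega_\tau:=\big\{y:\ y_1^2+(y_2-\tfrac12y_1^2)^2\le\tau^2\big\}.
\end{equation}
For $0<\tau<1$ the boundary is smooth and positively curved, and $\cL\dbV=0$ on it. For $\tau>1$ it is $C^{1,1}$ but not $C^2$. It then contains the segment $\{|y_1|<\sqrt{\tau^2-1},\ y_2=\frac12(\tau^2+1)\}$, on which
\[
\cL\dbV=\sqrt{1+y_1^2}-\tau<0.
\]
In particular, by \cite[Theorem 6.1]{IZ}, there is no classical solution on $[0,T)$.
\end{eg}

\begin{proof}
Let $\dbU$ be the right side of \eqref{Vexample}, and $\Psi(u):=(u_1,u_2+\frac12u_1^2)$. Then $\Omega_\tau=\Psi(\tau\dbB)$, and $f(\Psi(u),a)=\td\Psi(u)a$ for $|u|\le T$. The function $\dbU$ is Lipschitz in $t$ and independent of $x$, so $\dbU\in\cW$. For $\tau$ bounded away from zero, the smooth domains $\Omega_\tau$ are unions of discs of a fixed radius, and so are their convex hulls. Thus $\dbU$ has the interior ball property.

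The curve $\gamma(s):=\Psi(\tau\cos s,\tau\sin s)$ has curvature $\tau^2(1-\tau\sin^3s)/|\gamma'(s)|^3$. This is positive if $\tau<1$. If $\tau>1$, the highest points of $\gamma$ are the two points where $\tau\sin s=1$. The boundary of $\dbU$ then consists of the stated segment, which joins them, and the positively curved arc $\{\tau\sin s\le1\}$. At the junctions the curvature jumps from $\tau^2-1$ to $0$.

On the boundary, away from the junctions, \eqref{L} reduces to $\cL\dbU=-\td_t\br+\max_a\bn\cdot f$. The curved part lies in $\{k=\tau\}$, where $k:=|\Psi^{-1}|$. There $\td_t\br=1/|\td k|$, $\bn=\td k/|\td k|$, and $\td k\cdot f=a\cdot u/|u|$ with $u=\Psi^{-1}(y)$. So $\cL\dbU=0$. Near the segment, $\br=y_2-\frac12(\tau^2+1)$. So on the segment $\lambda_\dbU=0$ and $\cL\dbU=\sqrt{1+y_1^2}-\tau<0$.

Hence \eqref{HJB} holds a.e.\ on the boundary, and $\dbU=\dbV$ by Theorem \ref{thm-boundary}.
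\end{proof}

\subsection{The role of the assumptions}

\begin{rem}\label{rem-sharp}
(i) Theorem \ref{thm-reg} fails without Assumption \ref{assum-data} (iii). Take $d=m=1$, $\si=0$, $b=a\in[-1,1]$, $f=0$ and $g(x)=-\cos x$. For small $T-t>0$ and $|x|$, the upper endpoint of $\dbV(t,x)$ is $-\cos(T-t+|x|)$. So $\eta_\dbV$ is not differentiable in $x$.

(ii) The number $m-1$ in Assumption \ref{assum-rank} cannot be lowered. Take $b=0$, $\si=I$, $g=0$ and $f=a$, with $A$ the product of $[-1,1]$ and the closed unit ball of $\R^{m-1}$. The assumption holds with $m-2$ in place of $m-1$, but the boundary of $\dbV(t,x)=(T-t)A$ is not $C^1$.

(iii) The rates $T-t$ and $(T-t)^{-1}$ in Theorem \ref{thm-boundary} are optimal, since $\dbV(t,x)$ has diameter at most $C(T-t)$ by \eqref{Zest}.
\end{rem}

\appendix
\section{Some technical proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem-Bony}]
(i) Take a Lebesgue point, with respect to parabolic cylinders, of the weak derivatives $(\td_t\varphi,D^2\varphi)$. Let $R(s,\xi)$ be the remainder in the first line of \eqref{regular}, and $R_\e(s,\xi):=\e^{-2}R(\e^2s,\e\xi)$. Both $R_\e$ and $DR_\e$ vanish at the origin. The derivatives $\td_sR_\e$ and $D^2R_\e$ are locally uniformly bounded and tend to zero in $L^1_{\rm loc}$. So $(R_\e,DR_\e)$ is locally bounded and equicontinuous, and its only possible limit is zero. This is \eqref{regular}.

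(ii) Assume $(\hat t,\hat w)=0$, and enlarge $\cN$ to contain the irregular points. For small $\e>0$, the function $\tilde\varphi:=\varphi-\e(t+|w|^2)$ has a strict maximum over $[0,\e]\times\{|w|\le\e\}$ at the origin. Put
\[
M(t,q):=\max_{|w|\le\e}[\tilde\varphi(t,w)-q\cdot w].
\]
Choose $s\in(0,\e)$, and then $\gamma\in(0,\e)$, such that for $0\le t\le s$ and $|q|\le\gamma$ all maximizers are interior and $M(s,q)<M(0,q)$.

As $M$ is Lipschitz, the set $E$ of such $(t,q)$ at which $\td_tM$ exists and is negative has positive measure. By Fubini's theorem there is $t\in(0,s)$ whose section $E_t$ has positive measure while $\cN_t$ is null. The Lipschitz map $D\tilde\varphi(t,\cdot)$ sends $\cN_t$ to a null set. Pick $q\in E_t$ outside this image, and let $w$ be a maximizer for $M(t,q)$. Then $D\tilde\varphi(t,w)=q$, so $(t,w)\notin\cN$. At this point $D^2\tilde\varphi\le0$ and $\td_t\tilde\varphi=\td_tM(t,q)<0$. Taking $\e$ small proves the claim.
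\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem-var}]
Put $\tau:=T-t$ and $\e:=|\xi|^2+\tau\nu^2$. Let $\|\cdot\|_{S^p}$ and $\|\cdot\|_{H^p}$ be the $L^p$ norms of $\sup_{[t,T]}|\cdot|$ and of $(\int_t^T|\cdot|^2ds)^{1/2}$. The standard estimates for \eqref{linear} give
\[
\|\hat X\|_{S^4}\le C|\xi|,\qquad\|\hat Y\|_{S^4}+\|\hat Z\|_{H^4}\le C(|\xi|+\tau\nu).
\]
So $e:=|\hat X|^2+|\hat Y|^2+|\hat Z|^2+\nu^2$ satisfies $\|\int_t^Te\,ds\|_{L^2}\le C\e$.

Let $(X',Y',Z')$ correspond to $(t,x+\xi,\alpha')$. Put $\Delta X:=X'-X-\hat X$, and define $\Delta Y,\Delta Z$ likewise. By Taylor's formula and $b_\theta v=0$, $\si_\theta v=0$, the drift and the diffusion of $\Delta X$ are bounded by $C(|\Delta X|+|\hat X|^2+\nu^2)$. Since $\Delta X_t=0$,
\[
\|\Delta X\|_{S^2}\le C\sqrt\tau(|\xi|^2+\nu^2),\qquad|\E[\Delta X_T]|\le C\e.
\]
The driver of $\Delta Y$ is bounded by $C(|\Delta X|+|\Delta Y|+|\Delta Z|+e)$, and $|\Delta Y_T|\le C(|\Delta X_T|+|\hat X_T|^2)$. Hence $\|\Delta Y\|_{S^2}+\|\Delta Z\|_{H^2}\le C(\|\Delta X\|_{S^2}+\e)$. Taking expectations in the equation for $\Delta Y$, we get
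\[
|\Delta Y_t-\E[\Delta Y_T]|\le C\sqrt\tau\big(\|\Delta X\|_{S^2}+\|\Delta Y\|_{S^2}+\|\Delta Z\|_{H^2}\big)+C\e\le C\e.
\]
Finally,
\[
\Delta Y_T=\td g(x)\Delta X_T+[\td g(X_T)-\td g(x)]\Delta X_T+O(|X_T'-X_T|^2).
\]
As $\|X_T-x\|_{L^2}\le C\sqrt\tau$ and $\E|X'_T-X_T|^2\le C\e$, the expectation of each term is $O(\e)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem-local}]
Add $\kappa\Delta u$ to the equation, with $\kappa\in(0,1)$. The new equation is uniformly parabolic. By the local theory in H\"older spaces and Schauder estimates (see \cite[Chapters 5 and 8]{Lunardi}), it has a solution near $T$ with bounded derivatives of all orders. This solution can be continued as long as $|(u,Du,D^2u)|\le\e/2$ and its derivatives remain bounded. We derive bounds independent of $\kappa$.

Let $\cP\varphi:=\td_t\varphi+\kappa\Delta\varphi+\frac12\tr(\Xi^\top D^2\varphi\,\Xi)+\td_qF\cdot D\varphi$, with coefficients evaluated along $u$. For every spatial multi-index $\gamma$, $\cP\partial^\gamma u$ is a polynomial, with bounded coefficients, in the derivatives of $u$ of order at most $|\gamma|+1$. More precisely, for $|\gamma|=k\ge3$ the chain rule gives
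\begin{equation}\label{Bernstein}
\cP\partial^\gamma u=-\sum_i\gamma_i\tr\big((\partial_i\Xi)^\top(D^2\partial^{\gamma-e_i}u)\,\Xi\big)+R_\gamma.
\end{equation}
Here $\partial_i\Xi$ is the total derivative, so $|\partial_i\Xi|\le C(1+|D^3u|)$. The remainder $R_\gamma$ involves only derivatives of order at most $k$, and for $k\ge5$ it is affine in those of order $k$.

Let $W_k:=1+\sum_{|\gamma|\le k}|\partial^\gamma u|^2$. Then
\[
\cP W_k\ge\sum_{|\gamma|\le k}\Big[2\,\partial^\gamma u\,\cP\partial^\gamma u+|\Xi^\top D\partial^\gamma u|^2\Big].
\]
The rows of $(D^2\partial^{\gamma-e_i}u)\Xi$ in \eqref{Bernstein} are the vectors $\Xi^\top D\partial^{\gamma'}u$ with $|\gamma'|=k$. So Young's inequality absorbs all derivatives of order $k+1$. We obtain, for some integer $n_0$,
\[
\cP W_4\ge-CW_4^{n_0},\qquad\cP W_k\ge-C_kW_k\quad\mbox{for }k\ge5.
\]
The constants are independent of $\kappa$, and $C_k$ depends on $u$ only through $\sup W_{k-1}$.

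Since $W_k(T,\cdot)=1$, the maximum principle gives $W_4\le2$ for $T-t\le\delta$, with $\delta$ independent of $\kappa$. By induction it gives uniform bounds for every $W_k$ on the same interval. The equation bounds $\td_t(u,Du,D^2u)$ in terms of $W_4$, so $|(u,Du,D^2u)|<\e/2$ after reducing $\delta$. Thus $u$ exists on $[T-\delta,T]$, with all derivatives bounded uniformly in $\kappa$. We conclude by letting $\kappa\to0$ along a subsequence.
\end{proof}

\end{document}
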